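\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\diam}{\operatorname{diam}}

\title[The correction step in constrained CBO]{Termination of the correction step in constrained Consensus Based Optimization and its consequences for portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what the projection in the predictor-corrector Consensus Based Optimization (CBO) algorithm of Bae, Ha, Kang, Lim, Min and Yoo does in the long run. We prove that it switches itself off. On any closed convex set, along any path on which the diameters of the swarm are summable, the boundary acts only finitely many times, even if every minimizer lies on it. From this we derive the exact condition for consensus. On a compact convex body with Gaussian noise, consensus has probability one if $\E\log|1-\lambda h+\sigma\sqrt h\eta|<0$ and probability zero otherwise, whatever the body, the Lipschitz objective, the temperature and the number of agents. On the portfolio simplex a Lyapunov exponent takes the place of this expectation. If it is negative, the limiting portfolio holds every asset. If it is not, and there are at least three assets, the swarm merges in finite time into exactly two portfolios which never reach consensus.
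\end{abstract}

\maketitle

\section{Introduction}

Consensus Based Optimization (CBO) is a derivative-free method in which a swarm of agents drifts toward a Gibbs-weighted mean and explores with a noise that vanishes at consensus \cite{CCTT,CJLZ,PTTM}. When all agents share one noise, their differences solve a linear recursion in each coordinate. Ha, Jin and Kim \cite{HJK1,HJK2} used this fact to analyze finite swarms directly. Bae, Ha, Kang, Lim, Min and Yoo \cite{B} added a \emph{correction step}, which projects each agent onto a closed convex feasible set. They proved consensus under the condition
\begin{equation}\label{ms}
(1-\lambda h)^2+\sigma^2h<1
\end{equation}
on the drift $\lambda$, the noise intensity $\sigma$ and the step size $h$, and applied the method to long-only portfolio selection.

In this work, we ask the following question: \emph{does the correction step remain active forever, and can it bring the swarm to rest on the boundary?} An optimal long-only portfolio often omits some assets, and so lies on the boundary of the simplex. Projected gradient methods identify the optimal face of a nondegenerate problem on a polyhedron in finitely many steps \cite{BM}, and one might expect the same of projected CBO.

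We show that the opposite happens. Under the hypotheses of \cite{B}, and more generally on every path with summable diameters, the boundary acts only finitely many times (Theorem \ref{T-stop}). For noise with a bounded density, the limit is almost surely in the relative interior of the feasible set when this set is the simplex, or a convex body whose boundary contains no segment parallel to a coordinate axis (Theorem \ref{T-int}). The reason is that the common noise preserves the weighted mean exactly, the projection pushes this mean inward, and the weights change too little to undo the push.

This also settles when consensus occurs. Without constraints, the product formula of \cite{HJK2} gives the criterion
\begin{equation}\label{log}
\E\log|1-\lambda h+\sigma\sqrt h\,\eta|<0,
\end{equation}
which is much weaker than \eqref{ms}. A projection mixes the coordinates and destroys that formula. To our knowledge, \eqref{ms} has remained the best sufficient condition for the algorithm of \cite{B} on general convex sets, and later common-noise analyses \cite{BHMYY,HHK} also rest on second moments. Byeon, Ha and Won \cite{BHW} use a fractional-moment condition equivalent to \eqref{log} for a zero-temperature variant. Their estimate is made one coordinate at a time, so it needs a projection that is nonexpansive in each coordinate, as on a box. Finite unconstrained swarms with independent noises are studied in \cite{GHN,KHJK}, and constrained mean-field models in \cite{BCFHW,BHP}. We prove that \eqref{log} is necessary and sufficient on every compact convex body, and that its left-hand side is the exact rate of consensus (Theorem \ref{T-thr}). The theorem includes the critical case, and it extends to the simplex and other lower-dimensional sets.

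Section \ref{S2} recalls the algorithm and studies its linear part. Section \ref{S3} proves that the correction step terminates, and Section \ref{S4} establishes the threshold. Section \ref{S5} describes the two possible outcomes in portfolio selection.

\medskip
\noindent Notation: We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and operator norms, $e_1,\dots,e_d$ for the standard basis, and $\mathbf 1=\sum_l e_l$. The relative interior of a convex set $\cS$ is $\ri\cS$. Each $p\in\cS$ lies in the relative interior of a unique face $F(p)$. If $p$ is a convex combination of points of $\cS$, then those with a positive coefficient belong to $F(p)$; see \cite[\S18]{R}.

\section{The CBO algorithm and its linear part}\label{S2}

Let $\cS\subset\R^d$ be closed and convex, and let $L:\cS\to\R$ be Lipschitz with constant $C_L$. Fix $N\ge2$, $h,\sigma>0$, $\lambda\in\R$ and $0\le\beta<\infty$. The algorithm of \cite{B} is
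\begin{equation}\label{cbo}
\begin{cases}
\hat w^i_{n+1}=w_n^i-\lambda h(w_n^i-\bar w_n)+\sigma\sqrt h\,(w_n^i-\bar w_n)\odot\eta_n,\qquad i\in[N],\\[1mm]
w^i_{n+1}=P_\cS[\hat w^i_{n+1}],\\[1mm]
\bar w_n=\sum_{i}\alpha_n^iw_n^i,\qquad \alpha_n^i=e^{-\beta L(w_n^i)}\big/\sum_je^{-\beta L(w_n^j)}.
\end{cases}
\end{equation}
Here $P_\cS$ is the Euclidean projection and $\odot$ is the entrywise product. We set
\[
D_n:=\max_{i,j}\|w_n^i-w_n^j\|,\qquad \xi_n^l:=1-\lambda h+\sigma\sqrt h\,\eta_n^l,
\]
and \emph{consensus} means $D_n\to0$. The initial data are points of $\cS$ with $D_0>0$. Random data independent of the noise are covered by conditioning. We use two hypotheses, both of which hold for Gaussian noise:
\begin{itemize}
\item[(H1)] the $\xi_n^l$ are i.i.d., with finite variance and a bounded density;
\item[(H2)] this density is positive on all of $\R$.
\end{itemize}

Let $V$ be the linear subspace parallel to the affine hull of $\cS$, and let $\Pi$ be the orthogonal projection matrix onto $V$. Balls are always taken along $V$, that is, $B(z,r):=z+\{v\in V:\|v\|\le r\}$. Define
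\[
A_n:V\to V,\quad A_nv:=\Pi(\xi_n\odot v),\qquad M_n:=A_{n-1}\cdots A_0.
\]
Projecting first onto the affine hull does not change $P_\cS$. Hence
\begin{equation}\label{split}
w^i_{n+1}=P_\cS\big[\bar w_n+A_n(w_n^i-\bar w_n)\big]=\bar w_n+A_n(w_n^i-\bar w_n)+\nu^i_{n+1},
\end{equation}
where the second equality defines $\nu^i_{n+1}\in V$. We say that a \emph{boundary correction} occurs at step $n$ if $\nu_n^i\ne0$ for some $i$. When $V=\R^d$, this simply means that some predicted point is infeasible. Since $P_\cS$ is nonexpansive,
\begin{equation}\label{up}
D_{n+1}\le\|A_n\|D_n,\qquad \|A_n\|\le\max_l|\xi_n^l|.
\end{equation}

Assume (H1). The map $A_n$ is symmetric. It is a.s.\ invertible, because its determinant is a polynomial in $\xi_n$ that equals one at $\xi_n=\mathbf 1$. For a unit vector $u\in V$,
\begin{equation}\label{low}
\|A_nu\|\ge|\langle u,A_nu\rangle|=\Big|\sum_l\xi_n^l(u^l)^2\Big|,\qquad\text{so}\qquad \sup_{\|u\|=1}\E\|A_nu\|^{-1/2}<\infty.
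\end{equation}
Indeed, some $(u^l)^2$ is at least $1/d$, so the density of the sum is bounded uniformly in $u$. By the Furstenberg--Kesten theorem \cite{FK}, the top Lyapunov exponent
\[
\gamma:=\lim_{n\to\infty}\tfrac1n\E\log\|M_n\|
\]
exists and is also the a.s.\ limit of $\frac1n\log\|M_n\|$. It is finite by \eqref{up} and \eqref{low}, and it depends on $\cS$ only through $V$.

We call $\cS$ \emph{solid} if $V=\R^d$. In that case $M_n$ is diagonal and
\[
\gamma=\E\log|1-\lambda h+\sigma\sqrt h\,\eta|.
\]
We call $\cS$ \emph{coupled} if no entry of $\Pi$ vanishes. This holds for the simplex, and for almost every $V$ of a given dimension between $1$ and $d-1$. For $u\in V\setminus\{0\}$, put
\[
V_u:=\operatorname{span}\{e_l:u^l\ne0\}\ \text{ in the solid case},\qquad V_u:=V\ \text{ in the coupled case}.
\]
This subspace contains $u$ and is invariant under every $A_n$.

The next lemma collects facts of a familiar kind about random matrices; compare \cite{FKi}. Its proof uses the following result of Bougerol and Picard \cite[Lemma 3.4]{BP}: if i.i.d.\ matrices satisfy $\E\log^+\|A_0\|<\infty$ and $\|A_0A_1\cdots A_n\|\to0$ a.s., then their top Lyapunov exponent is negative. Our matrices are symmetric, so reversing the product does not change its norm.

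\begin{lemma}\label{L-lin}
Assume {\rm(H1)}, let $\cS$ be solid or coupled, and fix $u\in V\setminus\{0\}$. Then almost surely:
\begin{enumerate}
\item[(a)] $\operatorname{span}\{M_nu:n\ge0\}=V_u$;
\item[(b)] $\frac1n\log\|M_nu\|\to\gamma$;
\item[(c)] if $\gamma\ge0$, then $M_nu$ does not tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
In the solid case, $(M_nu)^l=u^l\prod_{k<n}\xi_k^l$. Thus (b) is the law of large numbers, and (c) holds because a random walk with nonnegative mean a.s.\ does not tend to $-\infty$.

In the coupled case, we claim that for unit vectors $u,f\in V$ and $t>0$,
\begin{equation}\label{small}
\PP\big(|\langle f,M_2u\rangle|\le t\big)\le c_0\sqrt t,
\end{equation}
with $c_0$ independent of $u$ and $f$. Choose $k,l$ with $|f^k|,|u^l|\ge d^{-1/2}$. The variable $\langle f,M_2u\rangle$ is affine in $\xi_1^k$ with slope $s=f^k(A_0u)^k$. In turn, $s$ is affine in $\xi_0^l$ with slope $f^k\Pi_{kl}u^l$, which is bounded away from zero. Since the density is bounded, we obtain \eqref{small} by separating the cases $|s|\le\sqrt t$ and $|s|>\sqrt t$.

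Let $f_n$ be a top right singular vector of $A_{n-1}\cdots A_2$. It is independent of $M_2$, and
\[
\|M_n\|\ge\|M_nu\|\ge\|A_{n-1}\cdots A_2\|\,|\langle f_n,M_2u\rangle|.
\]
Now \eqref{small} with $t=n^{-4}$ and the Borel--Cantelli lemma give (b).

For (c), consider the random subspace $Z=\{v\in V:A_n\cdots A_2v\to0\}$, which is independent of $M_2$. By invertibility, $\{Z=V\}$ agrees a.s.\ with a tail event. If $\gamma\ge0$, the result of Bougerol and Picard shows that this event has probability zero. Hence $\PP(M_2u\in Z)=0$ by \eqref{small} and Fubini's theorem.

Finally we prove (a). In both cases we have $V_{M_nu}=V_u$ a.s., and $\langle f,M_2u\rangle\ne0$ a.s.\ for each nonzero $f\in V_u$. Condition on $A_0,\dots,A_{n-1}$. If $M_0u,\dots,M_nu$ do not span $V_u$, take a nonzero $f\in V_u$ orthogonal to them. Then $\langle f,M_{n+2}u\rangle\neq0$ a.s. So the span grows at least every two steps until it equals $V_u$.
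\end{proof}

\section{The correction step on a convex domain}\label{S3}

In this section, we answer the question posed in the introduction. Because $A_n$ is the same for all agents, averaging \eqref{split} with the old weights gives
\begin{equation}\label{mean}
\tilde w_{n+1}:=\sum_i\alpha_n^iw_{n+1}^i=\bar w_n+\sum_i\alpha_n^i\nu_{n+1}^i.
\end{equation}
We measure the boundary correction by $a_{n+1}:=\sum_i\alpha_n^i\|\nu^i_{n+1}\|$. The first estimate below is the interior-ball inequality familiar from reflection in convex domains \cite{T}.

\begin{lemma}\label{L-ball}
Let $B(z,r)\subset\cS$ with $r>0$. Then
\begin{gather}
\langle\nu_{n+1}^i,z-w_{n+1}^i\rangle\ge r\|\nu_{n+1}^i\|,\label{ball}\\
\|\tilde w_{n+1}-z\|^2+2(r-D_{n+1})a_{n+1}\le\|\bar w_n-z\|^2.\label{fejer}
\end{gather}
Moreover, if $D_n>0$ and $A_n$ is invertible, then $D_{n+1}>0$.
\end{lemma}

\begin{proof}
Write $\nu=\nu^i_{n+1}$. The projection satisfies $\langle\nu,x-w^i_{n+1}\rangle\ge0$ for all $x\in\cS$. If $\nu\neq0$, the choice $x=z-r\nu/\|\nu\|$ gives \eqref{ball}. Since $\|w^i_{n+1}-\tilde w_{n+1}\|\le D_{n+1}$, relations \eqref{mean} and \eqref{ball} yield
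\[
\langle\tilde w_{n+1}-\bar w_n,\,z-\tilde w_{n+1}\rangle\ge(r-D_{n+1})a_{n+1}.
\]
Expanding $\|(z-\tilde w_{n+1})+(\tilde w_{n+1}-\bar w_n)\|^2$ proves \eqref{fejer}.

Suppose that $D_{n+1}=0$. For $0<t\le1$, the ball $B(\bar w_n+t(z-\bar w_n),tr)$ lies in $\cS$, so \eqref{fejer} gives $2tr\,a_{n+1}\le t^2\|z-\bar w_n\|^2$. Letting $t\to0$, we find $a_{n+1}=0$. Then \eqref{split} shows that $A_n(w_n^i-w_n^j)=0$ for all $i,j$, which proves the last assertion.
\end{proof}

In particular, under (H1) we have $D_n>0$ for all $n$, almost surely. Next we need a direction that is an inner normal and also points into the interior. This is a variant of a classical fact about a cone and its dual \cite{G}.

\begin{lemma}\label{L-dir}
For each $p\in\cS$ there is $z\in\ri\cS$ such that $\langle z-p,x-p\rangle\ge0$ for all $x\in\cS$.
\end{lemma}

\begin{proof}
Let $\Gamma=\{v\in V:\langle v,x-p\rangle\ge0\text{ for all }x\in\cS\}$, a convex cone containing $0$. Suppose that it does not meet the convex set $\ri\cS-p$. Then some $u\in V\setminus\{0\}$ satisfies
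\[
\sup_{v\in\Gamma}\langle u,v\rangle\le\inf_{x\in\ri\cS}\langle u,x-p\rangle.
\]
The supremum is finite and is taken over a cone, so it equals zero. As $\ri\cS$ is dense in $\cS$, we get $u\in\Gamma$. Then $\|u\|^2\le0$, a contradiction.
\end{proof}

Let $\mathcal E$ denote the event $\{\sum_nD_n<\infty\}$ if $\beta>0$, and the event $\{D_n\to0\}$ if $\beta=0$. For i.i.d.\ noise of mean zero and variance one, \eqref{ms} implies $\PP(\mathcal E)=1$, since $\E D_n^2$ then decays exponentially \cite[Theorem 3.2]{B}. Our first main result is pathwise and needs no assumption on the noise.

\begin{theorem}[Termination of the correction step]\label{T-stop}
Let $\cS$ be any closed convex set. On every path in $\mathcal E$, the agents converge to a common point $w_\infty\in\cS$, and there is $n_0<\infty$ such that
\[
\nu_{n+1}^i=0\quad\text{and}\quad w_n^i\in F(w_\infty)\qquad\text{for all }n\ge n_0,\ i\in[N].
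\]
\end{theorem}

\begin{proof}
\emph{Step A (change of weights).} We have $e^{-\beta C_LD_n}\le N\alpha_n^i\le e^{\beta C_LD_n}$. Hence $\alpha^i_{n+1}\ge\theta_n\alpha_n^i$, where $\theta_n:=e^{-\beta C_L(D_n+D_{n+1})}$. Consequently,
\begin{equation}\label{mix}
\bar w_{n+1}=\theta_n\tilde w_{n+1}+(1-\theta_n)s_{n+1}\quad\text{for some }s_{n+1}\in\operatorname{conv}\{w^i_{n+1}:i\in[N]\}.
\end{equation}
On $\mathcal E$ we have $\sum_n(1-\theta_n)<\infty$ and $\Theta:=\prod_{n\geq 0}\theta_n>0$.

\emph{Step B (convergence).} We use the standard quasi-Fej\'er argument \cite{C}. Let $z\in\ri\cS$. Since $D_n\to0$, relations \eqref{fejer} and \eqref{mix} give, for large $n$,
\[
\|\bar w_{n+1}-z\|\le\|\bar w_n-z\|+(1-\theta_n)D_{n+1}.
\]
The last term is summable, so $\|\bar w_n-z\|$ has a finite limit. Thus $(\bar w_n)$ is bounded, and any two cluster points $p,p'$ are equidistant from every $z\in\ri\cS$. Letting $z\to p$ gives $p=p'$. Hence all agents converge to $w_\infty:=p$.

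\emph{Step C (termination).} Take $z$ from Lemma \ref{L-dir}, and $r>0$ with $B(z,r)\subset\cS$. The affine function $\ell(x):=\langle z-p,x-p\rangle$ is nonnegative on $\cS$ and vanishes at $p$. Choose $n_0$ such that $\|w_n^i-p\|\le r/2$ for all $n\ge n_0$ and all $i$. For such $n$, \eqref{ball} gives $\langle z-p,\nu^i_{n+1}\rangle\ge\frac r2\|\nu^i_{n+1}\|$. By \eqref{mix} and \eqref{mean},
\[
\ell(\bar w_{n+1})\ge\theta_n\ell(\tilde w_{n+1})\ge\theta_n\Big(\ell(\bar w_n)+\frac r2a_{n+1}\Big).
\]
Iterating, we get $\ell(\bar w_k)\ge\frac r2\Theta\,a_{n+1}$ for all $k>n\ge n_0$. The left-hand side tends to $\ell(p)=0$ as $k\to\infty$. Therefore $a_{n+1}=0$.

\emph{Step D (the face).} Fix $n\ge n_0$. For $k\geq n$ we now have $\tilde w_{k+1}=\bar w_k$, so \eqref{mix} and induction give
\[
\bar w_k\in\theta_n\cdots\theta_{k-1}\,\bar w_n+(1-\theta_n\cdots\theta_{k-1})\cS\subset\Theta\bar w_n+(1-\Theta)\cS.
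\]
The last set is closed, so it contains $p$. Thus $p$ is a convex combination of points of $\cS$ in which every $w_n^i$ has a positive coefficient, and $w_n^i\in F(p)$.
\end{proof}

So the swarm can converge to a face only by lying in it from some time on, with no help from the boundary. The noise usually forbids this. Let $U_n$ be the sum of the spaces $V_u$ over all nonzero differences $u=w_n^i-w_n^j$.

\begin{theorem}[Location and rate of consensus]\label{T-int}
Assume {\rm(H1)}, and let $\cS$ be solid or coupled. If $\gamma\ge0$, then $\PP(\mathcal E)=0$. In general, the following hold almost surely on $\mathcal E$.
\begin{enumerate}
\item[(i)] $\frac1n\log D_n\to\gamma$.
\item[(ii)] For all large $n$, the face $F(w_\infty)$ contains a neighborhood of $w_\infty$ in $w_\infty+U_n$.
\item[(iii)] $w_\infty\in\ri\cS$, provided that $\cS$ is coupled, or that $\cS$ is solid and $\partial\cS$ contains no segment parallel to a coordinate axis.
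\end{enumerate}
\end{theorem}

\begin{proof}
By conditioning, the conclusions of Lemma \ref{L-lin} hold a.s.\ simultaneously for all $n$ and all nonzero $u=w_n^i-w_n^j$, with the matrices $A_n,A_{n+1},\dots$. On $\mathcal E$, Theorem \ref{T-stop} gives
\[
w_k^i-w_k^j=A_{k-1}\cdots A_n(w_n^i-w_n^j),\qquad k\ge n\ge n_0.
\]
Since $D_n>0$ and $D_k\to0$, part (c) of the lemma proves the first assertion, and part (b) proves (i). All these differences are parallel to $F(w_\infty)$, so $U_n$ is parallel to $F(w_\infty)$ by part (a). As $w_\infty\in\ri F(w_\infty)$, this proves (ii).

In the coupled case $U_n=V$, which gives (iii). In the solid case, (ii) shows that $F(w_\infty)$ contains a segment parallel to an axis. Under the assumption in (iii), it is therefore not a proper face.
\end{proof}

\section{The consensus threshold on a compact domain}\label{S4}

Throughout this section, $\cS$ is compact and either solid or coupled, and (H1) and (H2) hold. We determine when consensus occurs by magnifying the swarm at times when it is small.

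Fix a ball $B(z_0,r_0)\subset\cS$ with $r_0>0$, and set $K:=\diam\cS/r_0$. For a convex set $C$ and $t>0$, consider the property
\begin{equation}\label{cone}
\text{for every $x\in C$ there is $z$ with }\|z-x\|\le Kt\text{ and }B(z,t)\subset C.
\end{equation}
The set $\cS$ has this property for $t\le r_0$, with $z=x+(t/r_0)(z_0-x)$.

Let $\cX$ be the set of pairs $\omega=(C,\mathbf x)$, where $C\subset V$ is closed and convex and satisfies \eqref{cone} for all $t>0$, and $\mathbf x\in C^N$ has mean zero and diameter one. The \emph{tangent process} from $\omega$ is the algorithm \eqref{cbo} on $C$ with $\beta=0$ and initial data $\mathbf x$. We denote its diameter by $D_n^\omega$. Since $C$ spans $V$, the results of Section \ref{S3} apply to it with the same matrices $A_n$.

For sets we use Painlev\'e--Kuratowski convergence \cite[Chapter 4]{RW}. The closed convex subsets of $V$ containing $0$ form a compact metrizable space, on which $(C,y)\mapsto P_C[y]$ is jointly continuous. For each $t$, property \eqref{cone} passes to limits: approximate $x$ by points of the converging sets and extract a convergent subsequence of the centers $z$. Thus $\cX$ is compact and metrizable.

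We first show that one projection cannot shrink the swarm by more than a constant factor.

\begin{lemma}\label{L-rev}
Let $u_n$ be the unit vector along the first pair of agents that realizes the diameter at time $n$, for the process in question. There is $c>0$, independent of the initial data and of $\omega$, such that a.s.
\[
D_{n+1}\ge c\min\{1,\|A_nu_n\|\}D_n,\qquad D^\omega_{n+1}\ge c\|A_nu_n\|D_n^\omega.
\]
Consequently there is $c_1$, also independent of the initial data and of $\omega$, such that
\begin{equation}\label{mom}
\E(D_n/D_0)^{\pm1/2}\le c_1^n,\qquad \E(D_n^\omega)^{\pm1/2}\le c_1^n.
\end{equation}
\end{lemma}

\begin{proof}
In both processes all weights are at least $\alpha_*:=N^{-1}e^{-\beta C_L\diam\cS}$. Suppose that \eqref{cone} holds with $t=2D_{n+1}$, and apply it at $x=\bar w_n$. Then \eqref{fejer} gives $2D_{n+1}a_{n+1}\le4K^2D_{n+1}^2$. By \eqref{split},
\[
\|A_nu_n\|D_n\le D_{n+1}+a_{n+1}/\alpha_*\le(1+2K^2/\alpha_*)D_{n+1}.
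\]
This covers the tangent process, and also the process on $\cS$ when $2D_{n+1}\le r_0$. In the remaining case, $D_{n+1}>r_0/2\ge D_n/(2K)$. Finally, $u_n$ is independent of $A_n$, so \eqref{mom} follows from \eqref{up} and \eqref{low} by successive conditioning.
\end{proof}

\begin{lemma}\label{L-blow}
Consider a sequence of initial configurations in $\cS$ with diameters $0<\delta_j\to0$. Let $D_n^{(j)}$ be the diameters of the corresponding solutions, all driven by one noise. Then there are a subsequence and $\omega\in\cX$, both deterministic, such that $D_n^{(j)}/\delta_j\to D_n^\omega$ for every $n$ and every realization of the noise.
\end{lemma}

\begin{proof}
Let $m_j$ be the arithmetic mean of the $j$-th configuration, and rescale by $w\mapsto(w-m_j)/\delta_j$. The rescaled feasible sets contain $0$ and satisfy \eqref{cone} for $t\le r_0/\delta_j$. Along a subsequence, the rescaled sets and configurations therefore converge to some $\omega\in\cX$.

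Suppose that the rescaled positions at time $n$ converge to those of the tangent process. Then $D_n^{(j)}\to0$, so all weights tend to $1/N$. By \eqref{split} and the continuity of the projection, the same convergence holds at time $n+1$.
\end{proof}

The next two lemmas treat the two signs of $\gamma$. In the first, the passage from invariant measures to a uniform drift follows the method of stochastic persistence theory \cite{BS}. We write $\QQ$ for the law under which the $\xi_n^l$ are i.i.d., each with its original law conditioned on $|\xi_n^l|\le1/2$. This law satisfies (H1), and $\QQ(\mathcal E)=1$ by \eqref{up}.

\begin{lemma}\label{L-neg}
If $\gamma<0$, there are $T\in\mathbb N$ and $\delta>0$ such that $\E\log(D_T/D_0)\le-1$ whenever $0<D_0\le\delta$.
\end{lemma}

\begin{proof}
\emph{Step A.} We show that every tangent process has, with positive probability, only finitely many boundary corrections. Apply Theorems \ref{T-stop} and \ref{T-int}(ii) under $\QQ$. Since $\beta=0$, relation \eqref{mean} gives $\bar w_n=w_\infty$ after the last boundary correction. Hence, for some deterministic $n$ and $\rho>0$, the event
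\[
G:=\big\{D_n^\omega\le1,\ \ \bar w_n+(U_n\cap B(0,\rho))\subset C\big\}
\]
has $\QQ(G)>0$. It depends only on $\xi_0,\dots,\xi_{n-1}$, so $\PP(G)>0$ as well.

The event $G':=\{\sup_{k\ge n}\|A_k\cdots A_n\|\le\rho\}$ is independent of $G$. It has positive probability, because $\sup_{k>n}\|A_k\cdots A_{n+1}\|$ is a.s.\ finite when $\gamma<0$, while the independent factor $\|A_n\|$ can be arbitrarily small by (H2). The space $U_n$ is invariant and contains each $w_n^i-\bar w_n$. On $G\cap G'$, all points $\bar w_n+A_k\cdots A_n(w_n^i-\bar w_n)$ therefore lie in $C$. By induction they are the positions of the agents, and no boundary correction occurs after step $n$.

\emph{Step B.} Translate and dilate the set $C$ together with the configuration at time $n$, so that the mean becomes zero and the diameter one. This defines a Markov chain $(\omega_n)$ on $\cX$. For invertible $A_0$, the diameter $D_1^\omega$ is positive by Lemma \ref{L-ball}, and both $D_1^\omega$ and $\omega_1$ depend continuously on $\omega$. Thus the chain is Feller. The function $g(\omega):=\E\log D_1^\omega$ is continuous, by the uniform integrability that \eqref{mom} provides. Also,
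\[
\E\log D_n^\omega=\sum_{k<n}\E_\omega\, g(\omega_k).
\]

Start the chain from an invariant probability measure $\pi$. Then the indicators of boundary corrections form a stationary sequence. Suppose that a boundary correction at step one has positive probability. By Step A and the Markov property, there is then a positive probability of having one at step one and only finitely many in all. This contradicts Poincar\'e's recurrence theorem. So a.s.\ there are none, and $n\int g\,d\pi\le\E\log\|M_n\|$ for all $n$. Hence
\begin{equation}\label{inv}
\int g\,d\pi\le\gamma<0\qquad\text{for every invariant }\pi.
\end{equation}

\emph{Step C.} There is $T$ such that $\E\log D_T^\omega<-1$ for every $\omega\in\cX$. Otherwise, for each $T$ choose a starting point that violates this, and let $\pi_T$ be the average of the laws of $\omega_0,\dots,\omega_{T-1}$. Then $\int g\,d\pi_T\ge-1/T$. By compactness and the Feller property, $(\pi_T)$ has an invariant limit point, which contradicts \eqref{inv}.

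If no $\delta$ worked for this $T$, there would be configurations with $\delta_j\to0$ and $\E\log(D_T^{(j)}/\delta_j)>-1$. Lemma \ref{L-blow} and \eqref{mom} would give $\E\log D_T^\omega\ge-1$ for some $\omega$, which is impossible.
\end{proof}

\begin{lemma}\label{L-pos}
If $\gamma\ge0$, there are $T\in\mathbb N$ and $\delta>0$ such that $\PP(\max_{n\le T}D_n>4D_0)\ge\frac12$ whenever $0<D_0\le\delta$.
\end{lemma}

\begin{proof}
Fix $\omega\in\cX$. By Lemma \ref{L-rev} and \eqref{low}, $D^\omega_{n+1}\ge cD_n^\omega\min_l\xi_n^l$. Given $\varepsilon,R>0$, it follows from (H2) that on $\{D_n^\omega\ge\varepsilon\}$ the conditional probability of $D^\omega_{n+1}>R$ is bounded below by a positive constant. By the conditional Borel--Cantelli lemma, a.s.\ either $D_n^\omega\to0$ or $\sup_nD_n^\omega=\infty$. Since $\beta=0$, the first alternative is the event $\mathcal E$, which is null by Theorem \ref{T-int}. Thus $\sup_nD_n^\omega=\infty$ a.s.

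If the lemma were false, there would be configurations with $\delta_j\to0$ and
\[
\PP\big(\max_{n\le j}D_n^{(j)}>4\delta_j\big)<\tfrac12.
\]
Take $\omega$ from Lemma \ref{L-blow}, and choose $T$ with $\PP(\max_{n\le T}D_n^\omega>4)>\frac12$. Fatou's lemma gives a contradiction.
\end{proof}

We can now state our second main result.

\begin{theorem}[Exact threshold for consensus]\label{T-thr}
Assume {\rm(H1)} and {\rm(H2)}. Let $\cS$ be compact, convex, and either solid or coupled. The following hold for every Lipschitz $L$, every $0\le\beta<\infty$, every $N\ge2$ and all initial data with $D_0>0$.
\begin{enumerate}
\item[(i)] If $\gamma<0$, then almost surely the agents converge to a common point, only finitely many boundary corrections occur, and $\frac1n\log D_n\to\gamma$.
\item[(ii)] If $\gamma\ge0$, there is $\delta>0$, independent of the initial data, such that almost surely $D_n>\delta$ for infinitely many $n$. Moreover, a.s.\ infinitely many boundary corrections occur.
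\end{enumerate}
In particular, if $\cS$ has nonempty interior, consensus has probability one when \eqref{log} holds and probability zero when it fails.
\end{theorem}

\begin{proof}
(i) Take $T,\delta$ from Lemma \ref{L-neg}. Suppose that $D_0\le\delta$, and put $Y=\log(D_T/D_0)$. By \eqref{mom}, we can fix $q\in(0,\frac14)$, independent of the configuration, so small that
\[
\E e^{qY}\le1-q+q^2\,\E\big[Y^2e^{|Y|/4}\big]\le1-q/2=:\kappa.
\]
Hence $\kappa^{-k}D_{kT}^q$, stopped when it first exceeds $\delta^q$, is a nonnegative supermartingale. If $D_0^q\le\delta^q/2$, then with probability at least $\frac12$ it is never stopped. On that event $D_{kT}$ decays geometrically. Since $\log^+\|A_n\|=o(n)$ a.s., \eqref{up} then gives $\sum_nD_n<\infty$.

For an arbitrary configuration, $D_1\le\max_l|\xi_0^l|\diam\cS$. So by (H2), $D_1^q\le\delta^q/2$ with probability at least some $p_0>0$ that does not depend on the configuration. The Markov property gives
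\[
\PP\Big(\sum_kD_k<\infty\ \Big|\ \xi_0,\dots,\xi_{n-1}\Big)\ge p_0/2\qquad\text{for all }n.
\]
By L\'evy's zero-one law, $\sum_kD_k<\infty$ a.s. Theorems \ref{T-stop} and \ref{T-int} now prove (i).

(ii) Take $T,\delta$ from Lemma \ref{L-pos}. Set $\tau:=\inf\{n:D_n>\delta\}$ and $I_k:=(4^{-k}\delta,4^{1-k}\delta]$ for $k\ge1$. Applying that lemma at most $k$ times in succession, we see that a diameter in $I_k$ rises above $\delta$ within $kT$ steps with probability at least $2^{-k}$.

Let $t_1$ be the first time at which $D_n\in I_k$, and let $t_{j+1}$ be the first such time not earlier than $t_j+kT$. Then $\PP(t_j<\tau)\le(1-2^{-k})^{j-1}$. Every visit to $I_k$ before $\tau$ lies in an interval $[t_j,t_j+kT)$ with $t_j<\tau$, so the expected number of such visits is at most $kT2^k$. Consequently,
\[
\E\sum_{n<\tau}D_n\le\sum_{k\ge1}kT2^k\,4^{1-k}\delta=8T\delta<\infty.
\]
Thus $\{\tau=\infty\}\subset\mathcal E$ up to a null set, and $\PP(\mathcal E)=0$ by Theorem \ref{T-int}. So $\tau<\infty$ a.s.\ from every configuration with $D_0>0$. By the Markov property, $D_n>\delta$ infinitely often.

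Finally, if $D_n>\delta$ and $\min_l\xi_n^l>\diam\cS/\delta$, then $\|A_nu_n\|D_n>\diam\cS$ by \eqref{low}, which forces a boundary correction. By (H2) and the conditional Borel--Cantelli lemma, this happens infinitely often.
\end{proof}

\begin{remark}\normalfont
1. We list the gains and the limitations relative to \cite{B}.
\begin{itemize}
\item The sufficient condition \eqref{ms} is replaced by a necessary and sufficient one, and the bound on the rate by its exact almost sure value. Both depend on $\cS$ only through $V$, so inequality constraints affect neither.
\item Theorem \ref{T-stop} needs no hypothesis on $\cS$ or on the noise beyond those of \cite{B}. Theorem \ref{T-thr} needs a compact set that is solid or coupled, and a noise with a positive bounded density.
\item Our statements are asymptotic. We do not bound the time of the last boundary correction, or the distance from $w_\infty$ to the boundary.
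\end{itemize}

2. The condition on segments in Theorem \ref{T-int}(iii) is needed. Suppose that (H2) holds, that $\gamma<0$, and that the agents start in the relative interior of a boundary segment parallel to $e_l$. As long as no correction occurs, they move only along $e_l$, and $\|w_n^i-\bar w_0\|\le D_0\sum_{k=1}^n|\xi_0^l\cdots\xi_{k-1}^l|$ for $n\geq1$. The infinite series is arbitrarily small with positive probability, and then the agents stay on the segment forever.

3. Compactness is needed in Theorem \ref{T-thr}(i). Let $\cS$ be the solid tube of radius one around the line $\R\mathbf 1$. The axial component $b_n$ of $w_n^1-w_n^2$ satisfies $|b_{n+1}-\bar\xi_nb_n|\le2\max_l|\xi_n^l|$, where $\bar\xi_n=d^{-1}\sum_l\xi_n^l$. If $\E\log|\bar\xi_0|>0$, the series $\sum_n2\max_l|\xi_n^l|/|\bar\xi_0\cdots\bar\xi_n|$ converges a.s., and $|b_n|\to\infty$ whenever $|b_0|$ exceeds its sum. For Gaussian noise this is compatible with \eqref{log}: take $\sigma\sqrt h$ small, then $|1-\lambda h|$ slightly larger than one, and then $d$ large.
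\end{remark}

\section{Application to portfolio selection}\label{S5}

\subsection{The two possible outcomes}
As in \cite{B}, consider the long-only portfolios of $d$ assets,
\[
\Delta:=\Big\{w\in\R^d:\ \sum_lw^l=1,\ \ w^l\ge0\text{ for all }l\Big\}.
\]
Here $\Pi=I-d^{-1}\mathbf 1\mathbf 1^\top$, so $\Delta$ is coupled. We denote its exponent by $\gamma_\Delta$. The standard objective is the negative Sharpe ratio $L(w)=-w^\top\mu/\sqrt{w^\top\Sigma w}$, which is Lipschitz on $\Delta$ when the covariance matrix $\Sigma$ is positive definite. The next theorem holds for every Lipschitz objective.

\begin{theorem}[Full diversification or two portfolios]\label{T-port}
Assume {\rm(H1)} and {\rm(H2)}, and let $\cS=\Delta$ with $d\ge3$.
\begin{enumerate}
\item[(i)] If $\gamma_\Delta<0$, then a.s.\ the agents converge to a portfolio with $w^l_\infty>0$ for every asset $l$.
\item[(ii)] If $\gamma_\Delta\ge0$, then a.s.\ there is a partition of $[N]$ into two nonempty groups such that, from some finite time on, the agents within each group coincide. The distance between the groups is never zero and does not tend to zero.
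\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems \ref{T-thr}(i) and \ref{T-int}(iii).

For (ii), note that agents which coincide once coincide forever, and that $D_n>0$ a.s. In view of Theorem \ref{T-thr}(ii), it remains to show that the swarm a.s.\ occupies at most two points at some time. We first treat the vectors $\xi_n\in\R^d$ as controls.

Recall that $P_\Delta[y]^l=(y^l-s)_+$, where $s$ is chosen so that the coordinates sum to one. In particular, $P_\Delta=e_k$ on the open set $O_k:=\{y:y^k>y^l+1\text{ for all }l\ne k\}$. We use two moves, each with $t$ sufficiently large.

\emph{Move $\mathrm I_k$.} Suppose that the agents do not all have the same $k$-th coordinate, and take $\xi=te_k$. An agent whose $k$-th coordinate is above, equal to, or below $\bar w^k$ is sent to $e_k$, to $\bar w$, or to $v$, respectively, where
\[
v^k=0,\qquad v^l=\bar w^l+\frac{\bar w^k}{d-1}\quad(l\ne k).
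\]
Both $e_k$ and $v$ are then occupied.

\emph{Move $\mathrm{II}$.} Suppose that the agents are collinear, say $w^i=\bar w+s_iu$ with $u\in V\setminus\{0\}$. Choose $k,l$ with $u^k>0>u^l$, and take $\xi=t(e_k+e_l)$. The predicted point of agent $i$ lies in $O_k$ if $s_i>0$, lies in $O_l$ if $s_i<0$, and equals $\bar w$ if $s_i=0$.

Start from any configuration of positive diameter. By Theorem \ref{T-int}(iii) under $\QQ$, finitely many controls lead to a configuration of positive diameter whose weighted mean $p$ lies in $\ri\Delta$. Apply an admissible move $\mathrm I_k$. Either two points remain, or exactly the three points $e_k,p,v$ do.

In the latter case, let $p'$ be the new weighted mean. In each coordinate, both $p$ and $p'$ lie strictly between $e_k$ and $v$. If $p'$ differs from $p$ in some coordinate $j$, then move $\mathrm I_j$ leaves two points. If $p'=p$, the three points are collinear, and move $\mathrm{II}$ with $u=e_k-v$ turns them into $e_k,p,e_l$. For $j\notin\{k,l\}$, their $j$-th coordinates are $0,p^j,0$, none of which equals the $j$-th coordinate of the weighted mean. Again, move $\mathrm I_j$ leaves two points.

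Once exactly two points remain, a last move $\mathrm{II}$ places all predicted points in an open set of the form $O_k\cup O_l$. The scheme is continuous in the configuration and in the controls. So the same holds for all nearby initial configurations and all nearby control sequences, and the latter have positive probability by (H2).

Let $\delta$ be as in Theorem \ref{T-thr}(ii). The configurations of diameter at least $\delta$ form a compact set. From any of them, the swarm therefore reaches at most two points with probability at least some fixed $p_1>0$. This set is a.s.\ visited infinitely often, and L\'evy's zero-one law completes the proof.
\end{proof}

Thus, if every optimal portfolio omits an asset, the algorithm a.s.\ does not converge to an optimal portfolio, for any choice of $\lambda,\sigma,h,N$ and finite $\beta$. The unwanted weights may be very small, so this is consistent with an error that vanishes as $\beta\to\infty$. Exact zeros, however, require a separate rounding step.

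\subsection{Ranges of parameters}
The following bounds make the sign of $\gamma$ easy to check in many cases.

\begin{proposition}\label{P-bd}
Let $\cS$ be solid or coupled, and let the $\eta_n^l$ be standard Gaussian. Then
\[
\log\big(\sigma\sqrt{h/d}\big)+\E\log|\eta|\ \le\ \gamma\ \le\ \frac12\E\log\Big(\frac1d\sum_l(\xi_0^l)^2\Big)\ <\ \frac12\log\big((1-\lambda h)^2+\sigma^2h\big).
\]
\end{proposition}

\begin{proof}
By \eqref{up} and \eqref{low}, the increments of $\log\|M_nu\|$ are bounded in $L^2$. Hence the convergence in Lemma \ref{L-lin}(b) also holds in $L^1$, and $\gamma$ lies between the infimum and the supremum of $\E\log\|A_0u\|$ over unit vectors $u\in V$.

We have $\|A_0u\|^2\le\sum_l(u^l)^2(\xi_0^l)^2$. The function $x\mapsto\E\log\sum_lx^l(\xi_0^l)^2$ is concave and symmetric on $\Delta$, so it is largest at $\mathbf 1/d$. This gives the second inequality, and Jensen's inequality gives the third. For the first, the sum in \eqref{low} is Gaussian with variance at least $\sigma^2h/d$, and the modulus of a Gaussian variable of given variance is stochastically smallest when its mean is zero.
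\end{proof}

Since $\E\log|\eta|>-\log2$, case (ii) of Theorem \ref{T-port} occurs whenever $\sigma^2h\ge4d$.

The experiment in \cite{B} uses $d=6$, $h=0.01$, $\lambda=0.5$ and $\sigma=1$. Here $(1-\lambda h)^2+\sigma^2h=1.000025$, so these values lie just outside \eqref{ms}. For Gaussian noise, the variable $X=\frac16\sum_l(\xi_0^l)^2-1$ satisfies
\[
\E X=2.5\times10^{-5},\qquad \E X^2>6.6\times10^{-3},\qquad \E X^3<7\times10^{-5}.
\]
Since $\log(1+x)\le x-x^2/2+x^3/3$ for $x>-1$, Proposition \ref{P-bd} gives $\gamma_\Delta<-0.0016$. With these parameters the algorithm therefore converges almost surely, and its limit holds all six assets.

\end{document}
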